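\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\renewcommand{\S}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title[Splitting Patterns of Eigenvalues]{Splitting Patterns of the Eigenvalues of a Perturbed PSD Matrix and the Maximal Order of Contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the orders at which the eigenvalues of a real symmetric pencil $A+tB$ separate from each other. We show that arbitrary splitting patterns of the smallest eigenvalue can be prescribed at finitely many arbitrary real points, using matrices of size $O(\sqrt{\delta\log m})$. Here $\delta$ is the sum of the prescribed orders of contact and $m$ is the largest multiplicity. A size greater than $\sqrt{2\delta}$ is always necessary. We also show that the largest finite order of contact of two eigenvalues of an $n\times n$ Hermitian pencil is $(c+o(1))n^2$ for a constant $c\in[\frac5{18},\frac38]$, and that the smallest eigenvalue of a real symmetric pencil gives the same constant. As an application, we find planes for which alternating projections with the PSD matrices of rank at most $n-2$ converge, from an open set of initial points, with an exponent of order $n^{-2}$.
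\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\S^n$ is the space of real symmetric $n\times n$ matrices, $\S^n_+$ is its cone of positive semidefinite (PSD) matrices, and $[n]=\{1,\dots,n\}$. For Hermitian $A$ and $B$, the eigenvalues of $A+tB$ can be numbered so that they are real analytic functions $\lambda_i(t)$ \cite[Chapter II, Theorem 6.1]{K}. We call these functions the \textit{branches}.

Sekiguchi, Ochiai and Waki \cite{SOW} computed the Newton diagram of the characteristic polynomial when $A\in\S^n_+$. They found that every nonzero branch has leading degree at most $2$, whatever $n$ is. From this they obtained a convergence rate, independent of $n$, for alternating projections between $\S^n_+$ and a line.

The Newton diagram is the first step of the expansion of the eigenvalues, and it need not distinguish the branches. In this paper, we ask what the later steps can look like, and how large the matrices must be to produce them.

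The \textit{order of contact} of two distinct branches at $\tau\in\R$ is the order of vanishing $\ord_\tau(\lambda_i-\lambda_j)$. A \textit{pattern of size $m$} is a symmetric array $\bk=(k_{ij})$ of positive integers, indexed by distinct $i,j\in[m]$, such that
\[
 k_{il}\ge\min\{k_{ij},k_{jl}\}\quad\text{for all distinct } i,j,l.
\]
Its \textit{weight} is $\delta(\bk)=\sum_{i<j}k_{ij}$. An eigenvalue of $A+\tau B$ \textit{has the pattern} $\bk$ if its multiplicity is $m$ and its branches can be numbered so that $\ord_\tau(\lambda_i-\lambda_j)=k_{ij}$. Every eigenvalue whose branches are distinct has a pattern. If several patterns of total weight $\delta$ occur in one $n\times n$ pencil, then the discriminant gives
\begin{equation}\label{eq:necessary}
 2\delta\le n(n-1).
\end{equation}
Our main theorem says that this condition is close to sufficient.

\begin{thm}\label{thm:main}
Let $\tau_1,\dots,\tau_r$ be distinct real numbers. Let $\bk_1,\dots,\bk_r$ be patterns with sizes between $2$ and $m$ and with total weight $\delta$. Then there exist
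\[
 n\le 512\sqrt{\delta\log_2m}
\]
and $A,B\in\S^n$ such that the smallest eigenvalue of $A+\tau_aB$ has the pattern $\bk_a$ for every $a\in[r]$, and $A+tB$ has no other multiple eigenvalue for any $t\in\R$.
\end{thm}

After shifting $t$ and adding a multiple of $I$, we may take $\tau_1=0$ and $A\in\S^n_+$, with $\bk_1$ the pattern of the eigenvalue $0$. Thus positive semidefiniteness bounds the leading degrees of the branches, but it puts no restriction on their orders of contact. Together with \eqref{eq:necessary}, the theorem determines the least possible size up to a factor $O(\sqrt{\log m})$. In particular, a planar spectrahedron of size $n$ can have a number of corners of order $n^2$ (Corollary \ref{cor:corners}).

We next consider a single pair of branches. Let $\kappa(n)$ be the largest order of contact of two distinct branches of an $n\times n$ Hermitian pencil. Let $\kappa_+(n)$ be the largest order of contact at $t=0$ when $A\in\S^n_+$, $B\in\S^n$, and both branches vanish at $t=0$.

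\begin{thm}\label{thm:limit}
Put $c=\sup_{n\ge2}\kappa(n)/n^2$. Then
\[
 \lim_{n\to\infty}\frac{\kappa(n)}{n^2}=\lim_{n\to\infty}\frac{\kappa_+(n)}{n^2}=c,
 \qquad \frac5{18}\le c\le\frac38 .
\]
\end{thm}

A real symmetric pencil has about $n^2/2$ parameters up to orthogonal conjugation, and each order of contact imposes two conditions. This count suggests $c=\frac14$, which the theorem rules out. We do not determine $c$, and we do not know whether the logarithm in Theorem \ref{thm:main} can be removed.

The order at which a multiple eigenvalue splits was interpreted geometrically by Pint\'er, Frank, Varjas and P\'alyi \cite{PFVP}. The closest quantitative results that we know concern general plane curves. Greuel, Lossen and Shustin \cite{GLS} realized arbitrary topological types of singularities on curves whose degree has the optimal order. Gusein-Zade and Nekhoroshev \cite{GN} and Orevkov \cite{O} studied the largest singularity $A_k$ on a curve of given degree. Orevkov also constructed real curves with quadratically many ovals inside a deep nest, which is close in spirit to our case $m=2$, $k_{12}=1$.

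A characteristic polynomial has to meet two further requirements. All its roots must be real for every real $t$, and for $\S^n_+$ the singularities must lie on the smallest root. Our constructions keep both properties. The upper bound $\frac38$ is the argument of \cite{GN}. The new parts of Theorem \ref{thm:limit} are the existence and equality of the limits and the lower bound.

The rest of the paper proceeds as follows. Section \ref{section:prelim} fixes notation and lists the results that we quote. Section \ref{section:charpoly} constructs characteristic polynomials by repeatedly doubling the branches and proves Theorem \ref{thm:main}. Section \ref{section:contact} proves Theorem \ref{thm:limit}. Section \ref{section:ap} applies the results to alternating projections with a rank constraint.

\section{Preliminaries}\label{section:prelim}

\subsection{Basic notation}
Let $\cP_n$ be the space of real polynomials in $(t,x)$ of total degree at most $n$. We identify them with forms of degree $n$ on the projective plane. Put $\overline\R=\R\cup\{\infty\}$. Near $t=\infty$ we use $t^{-n}P(t,tx)$, which is a polynomial in $1/t$ and $x$. Its value at $1/t=0$ is denoted by $P(\infty,x)$.

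For a pattern $\bk$ and an integer $q\ge0$, the relation ``$i=j$ or $k_{ij}>q$'' is an equivalence relation. Its classes are the \textit{$q$-classes}. We also allow the empty pattern of size $1$.

\subsection{Hyperbolic polynomials}
We call $P\in\cP_n$ \textit{hyperbolic} if the coefficient of $x^n$ is nonzero and all roots of $P(t,\cdot)$ are real for every $t\in\R$. The characteristic polynomial of a Hermitian pencil is hyperbolic. The converse is the Helton--Vinnikov theorem.

\begin{thm}[\cite{HV,LPR}]\label{thm:HV}
Every hyperbolic $P\in\cP_n$ is a constant multiple of $\det(xI-A-tB)$ for some $A,B\in\S^n$.
\end{thm}

In particular, the roots of a hyperbolic polynomial form analytic branches. The product of $(\lambda_i-\lambda_j)^2$ over all pairs of distinct branches is the discriminant of the monic square-free part of $P$. It is a nonzero polynomial in $t$. Its degree is at most $n(n-1)$, because $\lambda_i(t)=O(|t|)$ at infinity. This proves \eqref{eq:necessary}.

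\begin{example}
Let
\[
 A=\diag(0,1,0,2),\qquad
 B=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\begin{pmatrix}0&\sqrt2\\ \sqrt2&0\end{pmatrix}.
\]
The branches through $0$ are $-t^2+t^4+O(t^6)$ and $-t^2+\frac12t^4+O(t^6)$. Both have leading degree $2$, and their order of contact is $4$.
\end{example}

\subsection{Admissible polynomials}
Fix a finite set $T\subset\R$. For even $n$, we call $P\in\cP_n$ \textit{admissible} if the following hold for every $t\in\overline\R$:
\begin{enumerate}
\item $P(t,\cdot)$ has $n/2$ negative and $n/2$ positive roots;
\item all roots are simple, except possibly the smallest one when $t\in T$.
\end{enumerate}
For $\tau\in T$, the point $(\tau,x)$ given by the smallest root is the \textit{ground point}. The branches through it are the \textit{ground branches}, and their pattern is the \textit{pattern of $P$ at $\tau$}. The real projective zeros of $P$ are smooth points of the curve $P=0$, except possibly the ground points.

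For an even integer $a\ge2$, consider
\[
 R=\prod_{i=1}^{a/2}\bigl(x^2-c_i(1+t^2)\bigr)\in\cP_a,
\]
where the $c_i>0$ are distinct. By compactness, $|x|/\sqrt{1+t^2}$ is bounded away from $0$ on the real zeros of an admissible $P$. Hence, for small $c_i$, the polynomials $P$ and $R$ have no common real projective zero, and $PR$ is admissible with the same ground branches. We call such an $R$ a \textit{padding factor} for $P$.

We will repeatedly use that simple real roots, over a compact subset of $\overline\R$, remain simple and real under a small real perturbation.

\subsection{Plane curves}\label{section:curves}
Let $P$ be a form of degree $n$ that is irreducible over $\C$. Let $X$ be the normalization of the curve $P=0$, let $g$ be its genus, and let $H$ be a line section. Let $\Gamma$ be the adjoint (conductor) divisor, which is supported over the singular points. We use the following classical facts; see \cite{ACGH,H}.
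\begin{enumerate}
\item[(C1)] $\deg\Gamma=n(n-3)-(2g-2)$. At a point with smooth branches and orders of contact $k_{ij}$, the multiplicity of $\Gamma$ on the $i$-th branch is $\sum_{j\ne i}k_{ij}$.
\item[(C2)] Every section of $\mathcal O_X(qH-\Gamma)$ is the restriction of a form of degree $q$.
\item[(C3)] A line bundle of degree at least $2g$ on $X$ has no base point.
\item[(C4)] (Bertini) If a linear system of plane curves has no fixed component and defines a map with two-dimensional image, then its general member is irreducible.
\end{enumerate}

\section{Characteristic polynomials with prescribed patterns}\label{section:charpoly}

\subsection{Doubling the branches}
We perturb the square of an admissible polynomial. Perturbing a double curve is a classical method in real algebraic geometry that goes back to Wiman; see \cite{O}. We need a version that controls the contact on each branch and keeps the curve irreducible. Irreducibility allows $L$ conditions to be imposed at a cost of only about $L/n$ in the degree.

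\begin{lemma}\label{lemma:double}
Let $P\in\cP_n$ be admissible and irreducible over $\C$. To each ground branch $\phi_i$, at each $\tau\in T$, assign an integer $K_i\ge0$ that is greater than its orders of contact with the other ground branches at $\tau$. Let $L$ be the sum of all the $K_i$, and let $a\ge2$ be an even integer with $an\ge L$. Then there is an admissible $P'\in\cP_{2(n+a)}$, irreducible over $\C$, with the following patterns.
\begin{enumerate}
\item If $P$ has a single ground branch at $\tau$ and its integer is $0$, then $P'$ has a single ground branch at $\tau$.
\item Otherwise, each ground branch $\phi_i$ at $\tau$ is replaced by two ground branches $\phi_i^+$ and $\phi_i^-$ with order of contact $K_i$. For $i\ne j$, each of $\phi_i^\pm$ has order of contact $\ord_\tau(\phi_i-\phi_j)$ with each of $\phi_j^\pm$.
\end{enumerate}
\end{lemma}

The simplest case shows the local mechanism.

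\begin{example}
Let $P=x^2-1-t^2$ and $T=\{0\}$. The polynomial $Q=x+1$ vanishes to order $2$ on the ground branch. The ground branches of $P^2-\eps^2Q^2$ are $x=-1-t^2/(2\pm\eps)+O(t^4)$, and their order of contact is $2$. This polynomial is reducible, so in the proof we replace $Q^2$ by a sum of squares.
\end{example}

\begin{proof}[Proof of Lemma \ref{lemma:double}]
We use the notation of Section \ref{section:curves}. Each ground branch $\phi_i$ determines a point $z_i\in X$ over its ground point. By (C1), the divisor $(n+a)H-\Gamma-\sum_iK_iz_i$ has degree
\[
 2g-2+(a+3)n-L\ge2g .
\]
Hence it has no base point.

Let $V\subset\cP_{n+a}$ consist of the forms whose restrictions to $X$ vanish on $\Gamma+\sum_iK_iz_i$. This divisor is invariant under complex conjugation. By (C2), the complex span of $V$ therefore restricts onto all the sections above. Also, $V$ contains $P\cdot\cP_a$.

Take a basis $\{Q_\nu\}$ of $V$ and a padding factor $R\in\cP_a$, and put
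\[
 S=\sum_\nu Q_\nu^2,\qquad P'=P^2R^2-\eps^2S .
\]
The form $S$ is positive on the real projective plane, except at the ground points in case (2). Near every other real zero of $PR$, the equations $PR=\pm\eps\sqrt S$ give two simple real roots of $P'(t,\cdot)$ for small $\eps>0$.

Now consider a ground point in case (2), and assume $\tau=0$. Let $\phi_1,\dots,\phi_M$ be its branches, with orders of contact $k_{ij}$. Write $PR=UW$, where $W=\prod_i(x-\phi_i)$. Then $U$ is analytic and nonzero at the ground point. By (C1), the order of $W_x(t,\phi_i(t))$ is the multiplicity of $\Gamma$ at $z_i$. Thus the partial fraction expansion in $x$ has the form
\[
 \frac{Q_\nu}{W}=G_\nu(t,x)+\sum_{j=1}^M\frac{t^{K_j}c_{\nu j}(t)}{x-\phi_j(t)},
\]
where $G_\nu$ and $c_{\nu j}$ are real analytic. Since $z_j$ is not a base point, we have $\sum_\nu c_{\nu j}(0)^2>0$.

Fix $i$ and substitute $x=\phi_i(t)+t^{K_i}\xi$. For $j\ne i$, the function $x-\phi_j$ is $t^{k_{ij}}$ times a unit, because $K_i>k_{ij}$. Since also $K_j>k_{ij}$, we obtain
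\[
 \frac{P'}{W^2}=U^2-\eps^2\,\frac{S_i(t,\xi)}{\xi^2},
\]
where $S_i$ is analytic and $S_i(0,0)=\sum_\nu c_{\nu i}(0)^2>0$. By the implicit function theorem, the equations $\xi=\pm\eps\sqrt{S_i}/U$ have analytic solutions $\xi_i^\pm(t,\eps)$ near $(0,0)$. For $\eps>0$ these solutions are nonzero and have opposite signs.

The $2M$ functions $\phi_i^\pm=\phi_i+t^{K_i}\xi_i^\pm$ are roots of $P'$ with the stated orders of contact. They are pairwise distinct on a punctured neighborhood of $t=0$ that does not depend on $\eps$. By compactness of $\overline\R$, we have found all $2(n+a)$ roots of $P'(t,\cdot)$ for every $t$. So $P'$ is admissible with the required patterns when $\eps$ is small.

It remains to arrange irreducibility. The argument above is locally uniform in the basis $\{Q_\nu\}$. As the basis varies, $S$ covers an open subset of the span $V^2$ of the products of two elements of $V$. Since $PR\in V$, the same is true of $P'$. The system $V^2$ has no fixed component, because $V$ contains $P\cdot\cP_a$ and an element not divisible by $P$. It also contains $P^2$, $tP^2$ and $xP^2$. By (C4), its general member is irreducible. An open set of real points is Zariski dense, so we can choose $P'$ irreducible.
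\end{proof}

\subsection{Binary patterns}
Consider a complete binary tree of height $h\ge1$. The height $s(v)$ of a vertex $v$ is defined so that $v$ has $2^{s(v)}$ leaves below it. Give each internal vertex a positive integer $K_v$, strictly increasing away from the root. For two leaves $i,j$ with lowest common ancestor $v$, put $k_{ij}=K_v$. We call the resulting pattern \textit{binary}. Its weight is $\sum_v4^{s(v)-1}K_v$.

\begin{prop}\label{prop:binary}
Let binary patterns of total weight $\delta$ be given at the points of $T\ne\emptyset$, and let $h$ be their largest height. Then there is an admissible polynomial with these patterns whose degree is at most
\[
 4\sqrt\delta+6\cdot2^h\le16\sqrt\delta .
\]
\end{prop}

\begin{proof}
For $s=0,\dots,h-1$, let $L_s$ be the sum of the $K_v$ over the vertices of height $h-s$ in all the trees. Then
\[
 \Sigma:=\sum_{s=0}^{h-1}4^{-s}L_s=4^{1-h}\delta .
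\]
Let $n_0$ be the least even integer with $n_0\ge\sqrt\Sigma$. A small general perturbation of $\prod_{i=1}^{n_0/2}(x^2-i(1+t^2))$ is admissible and irreducible, and all its roots are simple.

Starting from this polynomial, apply Lemma \ref{lemma:double} for $s=0,\dots,h-1$. At step $s$ we use the labels of the vertices of height $h-s$. At a point whose tree has smaller height, we use the integer $0$. After the last step, the patterns are the given ones.

The degrees satisfy $n_{s+1}=2(n_s+a_s)$, and we can take $a_s\le L_s/n_s+2$. Since $n_s\ge2^sn_0$, we have
\[
 \frac{n_h}{2^h}=n_0+\sum_{s=0}^{h-1}\frac{a_s}{2^s}
 \le n_0+\frac\Sigma{n_0}+4\le2\sqrt\Sigma+6 .
\]
This is the first bound. The second follows from $\delta\ge4^{h-1}$.
\end{proof}

A pattern $\bk'$ \textit{dominates} $\bk$ if the index set of $\bk$ can be identified with a subset of that of $\bk'$ so that $k'_{ij}\ge k_{ij}$. The logarithm in Theorem \ref{thm:main} comes only from the next lemma.

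\begin{lemma}\label{lemma:dominate}
Every pattern $\bk$ of size $m\ge2$ is dominated by a binary pattern of weight at most $256\,\delta(\bk)\log_2m$.
\end{lemma}

\begin{proof}
Put $\delta=\delta(\bk)$ and $h=\lceil\log_2m\rceil+1$. For $0\le s\le h$, define
\[
 b_s=2^s\Bigl(1-\frac s{2h}\Bigr),\qquad u_s=\Bigl\lceil\frac{2^s}{4h}\Bigr\rceil .
\]
Then $b_h\ge m$, $b_0=1$ and $b_s/2+u_s-1\le b_{s-1}$.

Let $d_i(u)$ be the $u$-th largest of the numbers $k_{ij}$ $(j\ne i)$, and let $d_i(u)=0$ for $u\ge m$. Thus $\sum_i\sum_ud_i(u)=2\delta$.

We assign to each vertex $v$ of the binary tree of height $h$ a set $I_v\subset[m]$ with at most $\lceil b_{s(v)}\rceil$ elements. The root receives $[m]$. At an internal vertex $v$, we choose an integer $c_v\ge0$ and divide $I_v$ between the two children so that
\begin{equation}\label{eq:cut}
 k_{ij}\le c_v\quad\text{whenever $i$ and $j$ go to different children.}
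\end{equation}
Let $s=s(v)$ and $w=\#I_v$. If $w\le\lceil b_{s-1}\rceil$, send all of $I_v$ to one child and put $c_v=0$.

Otherwise $w>2^{s-2}$. Call a $q$-class of the pattern restricted to $I_v$ large if it has more than $u_s$ elements. Let $c_v$ be the least $q\ge0$ for which the large $q$-classes contain at most $w/2$ elements in total. Send the large $c_v$-classes to the first child, and add further $c_v$-classes one at a time until it has at least $\lceil w/2\rceil$ elements. Send the rest to the second child. Then \eqref{eq:cut} holds, and each child receives at most
\[
 \lceil w/2\rceil+u_s-1\le\lceil b_s/2\rceil+u_s-1\le\lceil b_{s-1}\rceil
\]
elements.

If $c_v\ge1$, its minimality shows that $d_i(u_s)\ge c_v$ for more than $w/2$ indices $i\in I_v$. Hence, in every case, $c_v\le2^{3-s}\sum_{i\in I_v}d_i(u_s)$. Since $d_i$ is nonincreasing,
\[
 \sum_{s=1}^h2^sd_i(u_s)\le2\int_0^\infty d_i\Bigl(\Bigl\lceil\frac y{4h}\Bigr\rceil\Bigr)dy=8h\sum_ud_i(u).
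\]
The sets $I_v$ at a fixed height are disjoint. Therefore
\[
 \sum_v4^{s(v)}c_v\le8\sum_i\sum_{s=1}^h2^sd_i(u_s)\le128\,h\delta .
\]

Let $K_v$ be the sum of $c_{v'}+1$ over the vertices $v'$ on the path from the root to $v$, including both ends. Each leaf receives at most one index. By \eqref{eq:cut}, the binary pattern with the labels $K_v$ dominates $\bk$. Its weight is
\[
 \sum_v(c_v+1)\binom{2^{s(v)}}2\le64\,h\delta+4^h .
\]
Finally, $4^h\le16m^2\le64\delta$ and $h+1\le4\log_2m$.
\end{proof}

\subsection{Lowering the orders of contact}
We now pass from a pattern to one that it dominates. We first do this locally with a tridiagonal matrix. We then realize the local perturbation by a polynomial, using the standard argument for versality of deformations.

\begin{lemma}\label{lemma:lower}
Let $P\in\cP_n$ be admissible. Suppose that its pattern at each $\tau\in T$ dominates a pattern $\bk_\tau$ of size at least $2$. Then there is an admissible polynomial of degree $2n$ whose pattern at each $\tau\in T$ is $\bk_\tau$.
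\end{lemma}

\begin{proof}
\textit{Step 1: the local perturbation.} Fix $\tau\in T$, and use a coordinate $t$ centered at $\tau$. Let $\bk_\tau=(k_{ij})$ have size $m$. Number the ground branches $\phi_1,\dots,\phi_M$ so that $\ord_0(\phi_i-\phi_j)\ge k_{ij}$ for distinct $i,j\in[m]$. Take an integer $K>\max k_{ij}$.

For $i\le m$, put $\psi_i=\sum_{q=1}^Ke_{iq}t^q$, where $e_{iq}$ is the least element of the $q$-class of $i$. Then $\psi_i(0)=0$ and $\ord_0(\psi_i-\psi_j)=k_{ij}$. For $i>m$, let $\psi_i$ be the constant $i$. Let $J$ be the adjacency matrix of a path on $M$ vertices, and define
\[
 W_{\tau,\eps}=\det\bigl(xI-\diag(\phi_i+\eps\psi_i)-\eps t^KJ\bigr).
\]

Let $\eps>0$ be small. For real $t\ne0$, the roots of $W_{\tau,\eps}$ are real and simple, because they are the eigenvalues of a symmetric tridiagonal matrix with nonzero off-diagonal entries. At $t=0$, the smallest root has multiplicity $m$ and the other roots are simple. The first $m$ diagonal entries have orders of contact exactly $k_{ij}$. By Weyl's inequality, the ordered roots differ from the ordered diagonal entries by $O(t^K)$. Hence the smallest root has the pattern $\bk_\tau$.

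\textit{Step 2: realization by a polynomial.} Let $G=PR$, where $R\in\cP_n$ is a padding factor. Let $\cA$ be the Banach algebra of real power series $\sum_qc_qt^q$ with $\sum_q|c_q|\rho^q<\infty$, where $\rho>0$ is small. We look for $Q\in\cP_{2n}$ and, for each $\tau$, a polynomial $g_\tau\in\cA[x]$ of degree less than $M=M(\tau)$, such that
\begin{equation}\label{eq:lift}
 (G+Q)\bigl(t,x+g_\tau(t,x)\bigr)\equiv0\pmod{W_{\tau,\eps}}\qquad(\tau\in T).
\end{equation}
The remainders in \eqref{eq:lift} are polynomial functions of $(Q,g,\eps)$ with values in a Banach space, and they vanish at the origin. Put $W_\tau=W_{\tau,0}$. The derivative with respect to $(Q,g)$ at the origin is
\begin{equation}\label{eq:derivative}
 (Q,g)\longmapsto\bigl(Q+G_xg_\tau\bmod W_\tau\bigr)_{\tau\in T}.
\end{equation}

We claim that \eqref{eq:derivative} is surjective. It suffices to show that $\cP_{2n}$ maps onto $\bigoplus_\tau\Lambda_\tau$, where $\Lambda_\tau=\cA[x]/(W_\tau,G_x)$. The ideal $(W_\tau,G_x)$ contains the resultant $\prod_iG_x(t,\phi_i(t))$. This resultant is not identically zero, so it is a power of $t$ times a unit of $\cA$ when $\rho$ is small. Hence $\Lambda_\tau$ is a finite-dimensional quotient of $\R[t,x]$ supported at the ground point.

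In $\Lambda_\tau$, the element $P$ is zero and $R$ is a unit. Thus $P_x$ is zero as well. The ground points are distinct, so the Chinese remainder theorem gives a surjection
\[
 \R[t,x]/(P,P_x)\longrightarrow\bigoplus_\tau\Lambda_\tau .
\]
Since $P(\infty,\cdot)$ has $n$ simple roots, the top-degree parts of $P$ and $P_x$ are coprime binary forms of degrees $n$ and $n-1$. They generate all binary forms of degree at least $2n-2$. Therefore $\cP_{2n}$ spans $\R[t,x]/(P,P_x)$, and the claim follows.

Multiplication by $G_x$ is injective on $\cA[x]/(W_\tau)$, so \eqref{eq:derivative} has a finite-dimensional kernel. The implicit function theorem now gives solutions of \eqref{eq:lift} with $Q\to0$ and $g_\tau\to0$ as $\eps\to0$.

\textit{Step 3: the roots of $G+Q$.} For small $\eps$ and $|t|\le\rho$, the map $x\mapsto x+g_\tau(t,x)$ has derivative between $\frac12$ and $\frac32$ on a fixed interval containing the roots of $W_{\tau,\eps}$. It preserves their ordering, multiplicities and orders of contact. By \eqref{eq:lift}, their images are the $M$ roots of $G+Q$ near $\phi_1,\dots,\phi_M$.

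The other roots of $G$ on these intervals are simple, and so are all its roots over the rest of $\overline\R$. They remain simple and real. Thus $G+Q$ is admissible with the required patterns.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $T=\{\tau_1,\dots,\tau_r\}$. By Lemma \ref{lemma:dominate}, the given patterns are dominated by binary patterns of total weight at most $256\,\delta\log_2m$. Proposition \ref{prop:binary} realizes these in degree at most $256\sqrt{\delta\log_2m}$. Lemma \ref{lemma:lower} then gives an admissible polynomial of twice that degree with the given patterns. By Theorem \ref{thm:HV}, it is a constant multiple of the characteristic polynomial of a real symmetric pencil. \qed

\begin{cor}\label{cor:corners}
For any distinct $\tau_1,\dots,\tau_r\in\R$, there exist $n\le4\sqrt r+12$ and $A,B\in\S^n$ such that the spectrahedron
\[
 \{(t,x)\in\R^2:A+tB-xI\in\S^n_+\}
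\]
has exactly $r$ corners, located at $t=\tau_1,\dots,\tau_r$.
\end{cor}

\begin{proof}
Apply Proposition \ref{prop:binary} with $h=1$ and all labels equal to $1$, and then apply Theorem \ref{thm:HV}. The boundary of the spectrahedron is the graph of the smallest eigenvalue. At each $\tau_a$, it is the minimum of two branches with different slopes. Elsewhere it is analytic.
\end{proof}

\section{The maximal order of contact}\label{section:contact}

\subsection{A substitution that multiplies the orders of contact}
High powers are substituted into a polynomial to construct singularities $A_k$ in \cite{GN,O}. The substitution below always produces a hyperbolic polynomial. Its input needs to have real roots only near one value of the parameter.

\begin{prop}\label{prop:substitution}
Let $\ell$ be a positive integer, and let
\[
 F(s,y)=y^j+a_1(s)y^{j-1}+\dots+a_j(s),\qquad a_i\in\R[s],\quad \deg a_i\le i\ell .
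\]
Suppose that, near $s=0$, the roots of $F$ are real analytic functions $f_1,\dots,f_j$ with $\min_if_i(0)=0$. Let $\mathcal I=\{i:f_i(0)=0\}$.

Then, for every integer $b\ge1$, there exist $A\in\S^n_+$ and $B\in\S^n$ with $n=2bj\ell$ and $\dim\ker A=\#\mathcal I$, whose branches $\lambda_i$ $(i\in\mathcal I)$ through $0$ satisfy
\[
 \ord_0(\lambda_i-\lambda_{i'})=4b^2\ell\,\ord_0(f_i-f_{i'}).
\]
\end{prop}

\begin{proof}
Put $e=2b\ell$, $p=x^2-1-t^2$ and $Z=x^2+1+t^2$. Let $R\in\cP_{e-2}$ be a padding factor for $p$, or let $R=1$ if $e=2$. Fix $\eps>0$ so small that
\[
 D=-pR+\eps(x+1)^e
\]
has $e$ simple real roots for every $t\in\overline\R$, its smallest root at $t=0$ is $-1$, and $D_x(0,-1)>0$.

Along the branch of $D$ through $(0,-1)$, the function $w=x+1$ satisfies
\[
 p=w^2-2w-t^2=\eps w^e/R .
\]
Hence $w$ has order $2$ and $p$ has order $2e$ on this branch.

The functions $u=D/Z^{e/2}$ and $\sigma=p/Z$ are analytic on the real projective plane, and $|\sigma|\le1$. For small $\eta>0$, define
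\begin{equation}\label{eq:substitution}
\begin{split}
 P&=D^j+\sum_{i=1}^j\eta^iZ^{ib\ell}a_i(\eta\sigma^b)D^{j-i}\\
  &=Z^{je/2}\prod_{i=1}^j\bigl(u-\eta f_i(\eta\sigma^b)\bigr).
\end{split}
\end{equation}
The first expression shows that $P\in\cP_{je}$ and that its coefficient of $x^{je}$ is nonzero. In the second expression, each factor is a $C^1$-small real perturbation of $u$ on the real projective plane. So each factor has $e$ real zeros for every $t$, and $P$ is hyperbolic.

Let $x_i(t)$ be the smallest zero of the $i$-th factor. Since $u$ is increasing in $x$ near $(0,-1)$, we have $x_i(0)=-1$ for $i\in\mathcal I$, and $x_i(0)>-1$ otherwise.

Use $(t,u)$ as local coordinates at $(0,-1)$. Then
\[
 \sigma=t^{2e}\alpha(t)+u\beta(t,u),\qquad\alpha(0)\ne0,
\]
with analytic $\alpha$ and $\beta$. For $i\in\mathcal I$, let $u_i(t)$ and $\sigma_i(t)$ be the values of $u$ and $\sigma$ on $x=x_i(t)$. We have $u_i=\eta f_i(\eta\sigma_i^b)=O(\eta^2|\sigma_i|)$. Thus $\ord_0\sigma_i=2e$ when $\eta$ is small. For $i,i'\in\mathcal I$,
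\[
 u_i-u_{i'}=\eta\,(f_i-f_{i'})(\eta\sigma_i^b)+O\bigl(\eta^2|u_i-u_{i'}|\bigr).
\]
It follows that $\ord_0(x_i-x_{i'})=\ord_0(u_i-u_{i'})=2eb\,\ord_0(f_i-f_{i'})$. Apply Theorem \ref{thm:HV} to $P$ and add $I$ to the resulting matrix $A$.
\end{proof}

\begin{example}
Take $F=\prod_{i=1}^m(y-is)$ and $\ell=1$. For $n=2bm$, we obtain $m$ branches with pairwise order of contact $n^2/m^2$. The weight of this pattern satisfies $2\delta=(1-1/m)n^2$. Hence the factor $2$ in \eqref{eq:necessary} cannot be increased.
\end{example}

The same construction tells exactly how many Taylor coefficients determine a branch when $n$ is even.

\begin{cor}
If branches of two $n\times n$ Hermitian pencils have order of contact greater than $n^2$ at a point, then they coincide. For every even $n$, the order $n^2$ is attained by the smallest eigenvalues of two pencils in $\S^n$.
\end{cor}

\begin{proof}
Consider two distinct branches. If they lie on different irreducible curves, B\'ezout's theorem bounds their contact by $n^2$. If they lie on the same irreducible curve, the discriminant bounds it by $n(n-1)/2$.

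Now take $F=y(y-s)$, $\ell=1$ and $b=n/2$. The polynomial \eqref{eq:substitution} is the product of the hyperbolic polynomials $D$ and $D-\eta^2p^b$, each of degree $n$. Their smallest roots have order of contact $4b^2=n^2$. Apply Theorem \ref{thm:HV} to each factor.
\end{proof}

\subsection{The lower bound}
We apply Proposition \ref{prop:substitution} to a cubic whose discriminant vanishes to high order. The polynomials in the next lemma are those of Stothers \cite{St}. We recall their construction by dessins d'enfants \cite[Chapter 2]{LZ} in order to check that they can be taken real.

\begin{lemma}\label{lemma:DS}
For every even $d\ge2$, there are monic $f,g\in\R[z]$ of degrees $2d$ and $3d$ such that $\deg(f^3-g^2)=d+1$.
\end{lemma}

\begin{proof}
Draw a plane tree with $d-1$ trivalent vertices and $d+1$ leaves that is symmetric under a reflection. To do so, put one leaf and its trivalent neighbor on the axis, and attach two mirror copies of a binary tree with $(d-2)/2$ internal vertices. Then attach a small loop to every leaf. The resulting map on the sphere has $2d$ trivalent vertices, $3d$ edges, $d+1$ faces of degree $1$, and one face of degree $5d-1$.

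Its Belyi function $\beta$ has $2d$ triple zeros, and $\beta-1$ has $3d$ double zeros. It has $d+1$ simple poles and one pole of order $5d-1$. The reflection induces an antiholomorphic involution $\iota$ with $\beta\circ\iota=\overline\beta$, and $\iota$ fixes the multiple pole. Choose a coordinate $z$ in which this pole is $\infty$ and $\iota$ is complex conjugation.

Then $\beta=f^3/\Delta$ and $\beta-1=g^2/\Delta$, where $f,g$ are monic and real, and $\deg\Delta=d+1$. Hence $f^3-g^2=\Delta$.
\end{proof}

\begin{prop}\label{prop:lower}
For all large $n$, there exist $A\in\S^n_+$ with $\dim\ker A=2$ and $B\in\S^n$ whose two branches through $0$ have a finite order of contact at least $(\frac5{18}-o(1))n^2$.
\end{prop}

\begin{proof}
Take $f,g$ from Lemma \ref{lemma:DS}. Put $\tilde f(z)=z^{2d}f(1/z)$ and $\tilde g(z)=z^{3d}g(1/z)$. Then $\tilde f^3-\tilde g^2$ has the odd order $5d-1$ at $0$. Choose $\omega\in\{1,-1\}$ so that it is positive at $z=\omega s^2$ for small $s\ne0$, and let
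\[
 F(s,y)=y^3-3\tilde f(\omega s^2)\,y-2\tilde g(\omega s^2).
\]
We have $F(0,y)=(y+1)^2(y-2)$. The discriminant $108(\tilde f^3-\tilde g^2)(\omega s^2)$ is the square of a real analytic function of order $5d-1$. Hence the roots of $F$ are real analytic near $s=0$, and the two roots through $-1$ have order of contact $5d-1$.

After a translation of $y$, Proposition \ref{prop:substitution} applies with $j=3$ and $\ell=2d$. It gives matrices of size $n=12bd$ with order of contact
\[
 8b^2d(5d-1)=\frac{5d-1}{18d}\,n^2 .
\]
For other sizes, append positive diagonal entries to $A$ and zeros to $B$. Letting $d\to\infty$ with $d=o(n)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}
By \eqref{eq:necessary}, the number $c$ is finite. Take a $j\times j$ Hermitian pencil that attains $\kappa(j)$. After translations, the contact occurs at $(t,x)=(0,0)$.

Choose $\gamma>0$ smaller than the modulus of every nonzero eigenvalue of $A$. Apply the projective transformation
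\[
 (s,y)=\frac\gamma{\gamma+x}\,(t,x).
\]
It preserves the line $t=0$ and sends every nonzero eigenvalue of $A$ to a positive value of $y$. The branches remain real, smooth and transversal to this line. Their orders of contact are intersection multiplicities, so they do not change.

The transformed curve is $\det(y(I+A/\gamma)-A-sB)=0$, and its coefficient of $y^j$ is nonzero. Thus Proposition \ref{prop:substitution} applies with $\ell=1$ and gives
\[
 \kappa_+(2bj)\ge4b^2\kappa(j)\qquad(b\ge1).
\]
The function $\kappa_+$ is nondecreasing. Therefore $\liminf_n\kappa_+(n)/n^2\ge\kappa(j)/j^2$ for every $j$. Since $\kappa_+(n)\le\kappa(n)\le cn^2$, both limits exist and equal $c$. Proposition \ref{prop:lower} gives $c\ge\frac5{18}$.

For the upper bound we follow \cite{GN}, allowing further branches through the point of contact. We use Steenbrink's semicontinuity theorem \cite{Ste}. If an isolated hypersurface singularity deforms to another, then every interval $(\alpha,\alpha+1]$ contains at least as many spectral numbers of the first as of the second. With the normalization in $(0,2)$, the spectral numbers of $x^a+t^{a'}$ are
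\[
 \frac ia+\frac{i'}{a'}\qquad(1\le i<a,\ 1\le i'<a').
\]
A square-free binary form of degree $a$ has the same spectrum as $x^a+t^a$.

Let $P$ be the square-free part of a characteristic polynomial, and let $n'\le n$ be its degree. Let $\lambda_1,\dots,\lambda_M$ be its branches through the origin, and put $k=\ord_0(\lambda_1-\lambda_2)$. The family
\[
 (x-\lambda_1)(x-\lambda_2)\prod_{i>2}(x-\lambda_i-\eps)
\]
deforms the singularity of $P$ to one of type $x^2+t^{2k}$. The latter has $2k-1$ spectral numbers in $(\frac12,\frac32]$.

Next choose projective coordinates, with the same origin, in which the line at infinity is transversal to the curve. The family $\eps^{n'}P(t/\eps,x/\eps)$ deforms a square-free binary form of degree $n'$ to the singularity of $P$. Applying semicontinuity twice, we obtain
\[
 2k-1\le\#\Bigl\{(i,i')\in[n'-1]^2:\frac{n'}2<i+i'\le\frac{3n'}2\Bigr\}\le\frac34n^2+O(n).
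\]
Hence $c=\lim_n\kappa(n)/n^2\le\frac38$. \qed

\section{Convergence analysis of alternating projections with a rank constraint}\label{section:ap}

If a line meets $\S^n_+$ in a single point, then the error of alternating projections after $N$ steps is $O(N^{-1/2})$ for every $n$ \cite{SOW}. We now consider
\[
 \cM=\{X\in\S^n_+:\rank X\le n-2\},\qquad E=\{A+tB-xI:t,x\in\R\}.
\]
For these sets, the rate is governed by the order of contact. Projections are taken in the Frobenius norm. As in the eigenvalue formula of \cite{OSW,SOW}, we write each step as a gradient step.

\begin{thm}\label{thm:ap}
Let $A\in\S^n_+$ have a two-dimensional kernel, and let $B\in\S^n$. Suppose that the two branches through $0$ have a finite order of contact $k\ge2$. Then there is a nonempty open subset of $E$ such that, for every $U_0$ in it, the sequence $U_{N+1}=P_E\circ P_{\cM}(U_N)$ satisfies
\[
 \|U_N-A\|=\Theta\bigl(N^{-1/(2k-2)}\bigr).
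\]
We always have $k\le\frac38n^2$, and there are examples with $k\ge(\frac5{18}-o(1))n^2$.
\end{thm}

\begin{proof}
The last sentence follows from Theorem \ref{thm:limit} and Proposition \ref{prop:lower}.

Let $\lambda_1,\lambda_2$ be the two branches. Since $k\ge2$, they have the same derivative at $0$. Subtracting a multiple of $I$ from $B$ does not change $E$, so we may assume that this derivative is $0$. The matrices $B$ and $I$ are linearly independent, because $k$ is finite.

Near $A$, the projection $P_{\cM}$ replaces the two small eigenvalues by $0$. Thus $U-P_{\cM}(U)$ is the gradient of half the sum of their squares. The iteration on $E$ is therefore $U^+=U-\nabla\Phi(U)$, where
\[
 \Phi=u^2+\chi(t),\qquad u=\frac{\lambda_1(t)+\lambda_2(t)}2-x,\qquad \chi=\frac{(\lambda_1-\lambda_2)^2}4 .
\]

Take orthonormal coordinates $(\xi,\zeta)$ on $E$, centered at $A$, with the $\xi$-axis along $B$. Then $x$ is a nonzero multiple of $\zeta$, $t=\xi/\|B\|+O(\zeta)$ and $u=-x+O(t^2)$. The differential of $u$ at $A$ is the restriction of $\frac12\langle\Pi,\cdot\rangle$, where $\Pi$ is the orthogonal projector onto $\ker A$. Since $\|\Pi\|^2=2$, we have $0<2\|\nabla u(A)\|^2\le1$.

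Within a small neighborhood of $A$, consider the nonempty open set
\[
 \Omega=\{0<|\xi|<\eta,\ |u|<C|\xi|^{2k-1}\},
\]
where $\eta$ will be small depending on $C$. On $\Omega$ we have $\zeta=O(\xi^2)$ and $\partial_\xi u=O(\xi)$. Hence
\begin{equation}\label{eq:recursion}
 \xi^+=\xi-\rho\,\xi^{2k-1}+O(\xi^{2k})
\end{equation}
for a constant $\rho>0$. Moreover,
\[
 u^+=(1-2\|\nabla u\|^2)\,u-\langle\nabla u,\nabla\chi\rangle+O(\|\nabla\Phi\|^2).
\]
For small $\eta$, this gives $|u^+|\le\theta|u|+C_0|\xi|^{2k-1}$, where $\theta<1$ and $C_0$ do not depend on $C$.

Choose $C$ with $\theta C+C_0<C$. Since $\xi^+/\xi\to1$ as $\xi\to0$, the set $\Omega$ is invariant when $\eta$ is small. By \eqref{eq:recursion}, a sequence starting in $\Omega$ satisfies $\xi_N\to0$ and
\[
 \xi_{N+1}^{2-2k}-\xi_N^{2-2k}\longrightarrow(2k-2)\rho .
\]
Since $\|U_N-A\|/|\xi_N|\to1$, the stated rate follows.
\end{proof}

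\begin{thebibliography}{99}

\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~A.~Griffiths and J.~Harris, \textit{Geometry of Algebraic Curves, Vol.~I}, Springer, 1985.

\bibitem{GLS} G.-M.~Greuel, C.~Lossen and E.~Shustin, Plane curves of minimal degree with prescribed singularities, \textit{Invent. Math.} \textbf{133} (1998), 539--580.

\bibitem{GN} S.~M.~Gusein-Zade and N.~N.~Nekhoroshev, Singularities of type $A_k$ on plane curves of a chosen degree, \textit{Funct. Anal. Appl.} \textbf{34} (2000), 214--215.

\bibitem{H} R.~Hartshorne, \textit{Algebraic Geometry}, Springer, 1977.

\bibitem{HV} J.~W.~Helton and V.~Vinnikov, Linear matrix inequality representation of sets, \textit{Comm. Pure Appl. Math.} \textbf{60} (2007), 654--674.

\bibitem{K} T.~Kato, \textit{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{LZ} S.~K.~Lando and A.~K.~Zvonkin, \textit{Graphs on Surfaces and Their Applications}, Springer, 2004.

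\bibitem{LPR} A.~S.~Lewis, P.~A.~Parrilo and M.~V.~Ramana, The Lax conjecture is true, \textit{Proc. Amer. Math. Soc.} \textbf{133} (2005), 2495--2499.

\bibitem{OSW} H.~Ochiai, Y.~Sekiguchi and H.~Waki, Analytic formulas for alternating projection sequences for the positive semidefinite cone and an application to convergence analysis, arXiv:2401.15276.

\bibitem{O} S.~Yu.~Orevkov, Some examples of real algebraic and real pseudoholomorphic curves, in \textit{Perspectives in Analysis, Geometry, and Topology}, Progr. Math. \textbf{296}, Birkh\"auser, 2012, 355--387.

\bibitem{PFVP} G.~Pint\'er, G.~Frank, D.~Varjas and A.~P\'alyi, The geometry of the Hermitian matrix space and the Schrieffer--Wolff transformation, arXiv:2407.10478.

\bibitem{SOW} Y.~Sekiguchi, H.~Ochiai and H.~Waki, Expansions of the characteristic polynomial of a perturbed PSD matrix and convergence analysis of alternating projections for the PSD cone and a line, arXiv:2401.16689.

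\bibitem{Ste} J.~H.~M.~Steenbrink, Semicontinuity of the singularity spectrum, \textit{Invent. Math.} \textbf{79} (1985), 557--565.

\bibitem{St} W.~W.~Stothers, Polynomial identities and Hauptmoduln, \textit{Quart. J. Math. Oxford} (2) \textbf{32} (1981), 349--370.

\end{thebibliography}

\end{document}
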